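\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{}{,}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\large Asymptotic Normality in Cluster Randomized Trials with Noncompliance:\\ A Short Proof Based on Rolle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public programs are often tested by randomizing whole communities, whose members then decide for themselves whether to take part. For such trials, Kang and Keele proposed a test of the complier average causal effect and showed that its statistic is asymptotically Normal, even if effects differ across clusters and compliance is low. The difficulty in their result lies in the central limit theorem for sampling without replacement. Here, we review the extant proofs of that theorem and give a simpler one. By Rolle's theorem, the moment generating function of the statistic is exactly a product of real factors close to one, and a second-order expansion of its logarithm gives the limit. The proof uses no coupling and no other central limit theorem. It establishes the result of Kang and Keele in full and also covers very unbalanced designs.
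\end{abstract}

\section{Introduction}

Many field experiments assign an intervention to villages, schools, or clinics. In these cluster randomized trials (CRTs), the investigator controls which clusters are offered the intervention, but not which individuals accept it. The evaluation of biometric smartcards in Andhra Pradesh by \citet{muralidharan} is one example: 112 of 157 clusters were assigned to a new payment system, and its use varied widely among them.

Motivated by this trial, \citet{kk} adapted the almost exact method of \citet{kpk} to CRTs with noncompliance. Their main result, Proposition 4 of their paper, is that a difference in means of adjusted cluster totals is asymptotically Normal under the null hypothesis. Their point estimator and their closed-form confidence interval both come from this test. They present the method as an instance of the finite population asymptotics of \citet{hajek}.

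The obstacle to proving such a result is that the number of treated clusters is fixed. If assignments were independent, the moment generating function of the statistic would be a product, and we could take logarithms and expand. With dependent assignments, the standard remedy is to construct a second experiment with independent assignments and to show that the two experiments are close.

In this paper, we show that the second experiment is unnecessary. The moment generating function under the actual design is already a product, taken over the roots of a derivative of a polynomial. We first restate the result of Kang and Keele and review the known routes to it. We then present the polynomial approach for a fixed population and for a growing population. Complete proofs are in the supplementary materials that follow the discussion; Sections \ref{app:factor}--\ref{app:main} contain the whole proof of the main result.

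\section{Review of the Almost Exact Test for CRTs with Noncompliance}

\subsection{Notation}

We follow the notation of \citet{kk}. Cluster $j=1,\ldots,J$ contains units $i=1,\ldots,n_j$, and $n=\sum_j n_j$. The indicator $Z_j$ equals one if cluster $j$ is assigned to treatment. Under assignment $z$, unit $i$ of cluster $j$ would receive treatment $D_{ji}^{(z)}\in\{0,1\}$. Under assignment $z$ and receipt $d$, its outcome would be $Y_{ji}^{(z,d)}$. We observe the cluster totals
\[
D_j=\sum_{i=1}^{n_j}D_{ji}^{(Z_j)},\qquad Y_j=\sum_{i=1}^{n_j}Y_{ji}^{(Z_j,D_{ji}^{(Z_j)})}.
\]
Potential outcomes and receipts are fixed numbers, so $\E$ and $\Var$ refer to the random assignment alone. The average effects of assignment on the outcome and on receipt are
\[
\mu_Y=\frac1n\sum_{j,i}\Bigl(Y_{ji}^{(1,D_{ji}^{(1)})}-Y_{ji}^{(0,D_{ji}^{(0)})}\Bigr),\qquad
\mu_D=\frac1n\sum_{j,i}\bigl(D_{ji}^{(1)}-D_{ji}^{(0)}\bigr).
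\]

\subsection{Assumptions}

The first assumption describes the design. The other three are the instrumental variables assumptions of \citet{air}.

\begin{assumption}[Cluster Randomization]\label{a1}
For a fixed $m$ with $0<m<J$, all $\binom Jm$ sets of $m$ clusters are equally likely to be the treated set.
\end{assumption}
\begin{assumption}[Non-Zero Causal Effect]\label{a2}
$\mu_D\neq0$.
\end{assumption}
\begin{assumption}[Monotonicity]\label{a3}
Every unit has $D_{ji}^{(0)}\le D_{ji}^{(1)}$.
\end{assumption}
\begin{assumption}[Exclusion Restriction]\label{a4}
$Y_{ji}^{(z,d)}$ does not depend on $z$, and we write it as $Y_{ji}^{(d)}$.
\end{assumption}

Under Assumption \ref{a1}, one given cluster and two given clusters are treated with respective probabilities
\[
p_1=\frac mJ,\qquad p_2=\frac{m(m-1)}{J(J-1)}.
\]

\subsection{Testing the Complier Average Causal Effect}

Compliers are the units with $D_{ji}^{(1)}=1$ and $D_{ji}^{(0)}=0$. The complier average causal effect $\tau$ is the mean of $Y_{ji}^{(1)}-Y_{ji}^{(0)}$ over all of them. To test $H_0:\tau=\tau_0$, Kang and Keele use
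\[
T(\tau_0)=\frac1m\sum_{j=1}^J Z_j(Y_j-\tau_0D_j)-\frac1{J-m}\sum_{j=1}^J(1-Z_j)(Y_j-\tau_0D_j).
\]
Let $A_j^{(z)}$ be the value that $Y_j-\tau_0D_j$ takes when $Z_j=z$, and let
\[
B_j=\frac{A_j^{(1)}}{m}+\frac{A_j^{(0)}}{J-m},\qquad
\overline B=\frac1J\sum_{j=1}^J B_j,\qquad
s^2=\sum_{j=1}^J(B_j-\overline B)^2 .
\]
Proposition \ref{prop:main} is the result that we set out to prove.

\begin{proposition}[Kang and Keele, Proposition 4]\label{prop:main}
Consider a sequence of trials that satisfy Assumptions \ref{a1}--\ref{a4} and $H_0$, with $J\to\infty$ and $m/J\to p\in(0,1)$. If $s>0$ and
\begin{equation}\label{eq:growth}
\max_j\,(B_j-\overline B)^2/s^2\to0,
\end{equation}
then $T(\tau_0)/\sqrt{\Var\,T(\tau_0)}\to N(0,1)$ in distribution.
\end{proposition}

Condition \eqref{eq:growth} is their growth condition, and $s>0$ says only that the ratio is defined. The original statement also holds $\mu_Y$ and $\mu_D$ constant along the sequence. We do not need this, so the compliance rate $\mu_D$ may tend to zero.

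Under $H_0$, a routine rearrangement gives $T(\tau_0)=sW$, where $a_j=(B_j-\overline B)/s$ and
\begin{equation}\label{eq:W}
W=\sum_{j=1}^J Z_ja_j,\qquad \sum_{j=1}^J a_j=0,\qquad \sum_{j=1}^J a_j^2=1 .
\end{equation}
The substance of Proposition \ref{prop:main} is therefore that $W$, a sum of $m$ scores drawn without replacement, is asymptotically Normal when $\max_j|a_j|\to0$. Next, we describe how this has been proved before.

\section{Review of Extant Proofs}

The limit theorem for $W$ is classical; see \citet{liding} for its history and its uses in causal inference.

\subsection{The Coupling Method}\label{sec:coupling}

The simplest earlier proof that we know of is due to \citet{hajek}, and it has four steps. First, one draws a Binomial sample size and constructs two nested samples, one of that size and one of size $m$. Second, one conditions on the Binomial variable to bound the mean squared difference between the two sample sums. Third, since the sample of random size has independent inclusion indicators, one applies the Lindeberg--Feller theorem to its sum. Fourth, one uses the mean square bound to transfer the limit to $W$. The simplified proof proposed by \citet{knottnerus} also rests on a central limit theorem for independent summands.

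\subsection{Other Methods}

\citet{ww}, \citet{noether}, and \citet{hoeffding} find the limit of every moment, which requires sorting the terms of $W^r$ by their patterns of repeated indices. \citet{er} write the characteristic function as an integral of a product and estimate that integral. Stein's method gives error bounds, using a coupling together with estimates for the solution of a differential equation \citep{bolthausen,gr}.

A further method uses zeros of polynomials. A count whose probability generating function has only real zeros is distributed as a sum of independent Bernoulli variables \citep{harper}. This covers the hypergeometric case, where the scores take two values \citep{vm}. It does not cover general scores: one draw from $\{0,1,2\}$ has generating function $(1+z+z^2)/3$, which has no real zeros. \citet{glp} and \citet{ms} work instead with zero-free regions in the complex plane. Building on the latter paper, \citet{sinai} prove a central limit theorem for weighted sums under strongly Rayleigh designs, a class that includes Assumption \ref{a1}.

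\section{A Polynomial Approach}

We also use zeros, but of a different polynomial. We hold the argument $t$ of the moment generating function fixed and introduce a new variable $x$, which is added to each of the numbers $e^{ta_j}-1$. In this variable the zeros are real, whatever the scores may be.

\subsection{Fixed Population}

Proposition \ref{prop:factor} shows that the average of a product over all treatment assignments is again a single product.

\begin{proposition}\label{prop:factor}
Suppose Assumption \ref{a1} holds. For any real $u_1,\ldots,u_J$, there are real $v_1,\ldots,v_m$ with $\max_k|v_k|\le\max_j|u_j|$ such that
\begin{equation}\label{eq:factor}
\E\prod_{j:Z_j=1}(x+u_j)=\prod_{k=1}^m(x+v_k)\qquad\text{for all }x.
\end{equation}
These numbers satisfy
\begin{equation}\label{eq:sums}
\sum_k v_k=p_1\sum_j u_j,\qquad
\sum_k v_k^2=p_2\sum_j u_j^2+(p_1^2-p_2)\Bigl(\sum_j u_j\Bigr)^2 .
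\end{equation}
\end{proposition}

The reason is that the left side of \eqref{eq:factor} is a multiple of the $(J-m)$th derivative of $\prod_j(x+u_j)$, so Rolle's theorem locates its roots. This device is not ours. It is the classical route to the inequalities of Newton and Maclaurin \citep{hlp}. \citet[Section 2]{tao} combines it with the sum of the squared roots to bound elementary symmetric means; see also \citet[Section 1.1]{hnw}. These are the closest antecedents of our argument. Our contribution is to observe that the same device, applied to $u_j=e^{ta_j}-1$, proves the finite population central limit theorem. We are not aware of an earlier proof along these lines.

Table \ref{tab:ex} illustrates Proposition \ref{prop:factor} in a trial with three clusters, two of which are treated. The values $v_1=4$ and $v_2=18$ lie within the range of the $u_j$. In agreement with \eqref{eq:sums}, their sum is $22=\frac23\cdot33$ and their sum of squares is $340=\frac13\cdot657+\frac19\cdot33^2$.

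\begin{table}[ht]
\centering
\caption{The factorization for $J=3$, $m=2$, and $(u_1,u_2,u_3)=(0,9,24)$.}
\label{tab:ex}
\begin{tabular}{llr}
\toprule
Treated clusters & Product of the $x+u_j$ & Value at $x=1$\\
\midrule
$1,2$ & $x^2+9x$ & $10$\\
$1,3$ & $x^2+24x$ & $25$\\
$2,3$ & $x^2+33x+216$ & $250$\\
\midrule
Average & $x^2+22x+72=(x+4)(x+18)$ & $95=5\cdot19$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Growing Population}

With $u_j=e^{ta_j}-1$ and $x=1$, equation \eqref{eq:factor} becomes the exact identity
\begin{equation}\label{eq:mgf}
\E\,e^{tW}=\prod_{k=1}^m(1+v_k).
\end{equation}
We never need to find the $v_k$. When the scores are uniformly small, so are the $v_k$, and only the two sums in \eqref{eq:sums} contribute to the limit of the product. Proposition \ref{prop:clt} records this limit.

\begin{proposition}\label{prop:clt}
Suppose Assumption \ref{a1} holds and $W$ has the form \eqref{eq:W}. If $J\to\infty$, $m/J\to p\in(0,1)$, and $\max_j|a_j|\to0$, then for every real $t$,
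\[
\log\E\,e^{tW}\to(p-p^2)\,t^2/2 .
\]
\end{proposition}

The term $p$ comes from $\sum_kv_k$ and is the limiting variance under sampling with replacement. The term $-p^2$ comes from $\sum_kv_k^2$ and is the finite population correction.

Proposition \ref{prop:main} now follows from the continuity theorem of \citet{curtiss}, in the following form: \emph{if $c>0$ and random variables $X_J$ satisfy $\E\,e^{tX_J}\to e^{ct^2/2}$ for every real $t$, then $X_J\to N(0,c)$ in distribution.} This is the only cited result that our proof uses.

\subsection{Unbalanced Designs and Point Estimation}

We close with two corollaries, neither of which is needed for Proposition \ref{prop:main}. Because \eqref{eq:mgf} is exact, keeping the Taylor remainders gives a bound that holds for all $J$ and $m$.

\begin{corollary}\label{cor:bound}
Suppose Assumption \ref{a1} holds and $W$ has the form \eqref{eq:W}. Let $\delta=\max_j|a_j|$ and $\sigma^2=\Var\,W=m(J-m)/\{J(J-1)\}$. There is an absolute constant $C$ such that
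\[
\bigl|\log\E\,e^{tW}-\sigma^2t^2/2\bigr|\le C\sigma^2\delta|t|^3\qquad\text{whenever }\delta|t|\le1/2 .
\]
Hence $W/\sigma\to N(0,1)$ in distribution along any sequence with $\delta/\sigma\to0$.
\end{corollary}

The last statement is the form of H\'ajek's theorem given in Theorem 1 of \citet{liding}. It allows the treated fraction in Proposition \ref{prop:main} to tend to zero or one, provided that the ratio in \eqref{eq:growth} is $o(\sigma^2)$.

For completeness, we also recover the properties of the point estimator in Corollary 2 of \citet{kk}. Here the argument is the standard one, and we make explicit the requirement that both arms grow. Write $T(\tau_0)=T_Y-\tau_0T_D$, where $T_Y$ and $T_D$ are the differences in means of the $Y_j$ and of the $D_j$. Their estimator is $\widehat\tau_{\rm AE}=T_Y/T_D$.

\begin{corollary}\label{cor:est}
Under Assumptions \ref{a1}--\ref{a4}, $\E\,T_Y/\E\,T_D=\tau$. If, in addition, the cluster sizes and the cluster averages of potential outcomes are bounded, $\mu_D$ is bounded away from zero, and $m,J-m\to\infty$, then $\widehat\tau_{\rm AE}-\tau\to0$ in probability.
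\end{corollary}

\section{Discussion}

The almost exact test for CRTs with noncompliance rests on a Normal approximation to a sum drawn without replacement. We derived this approximation from the product rule, Rolle's theorem, Taylor's formula, and the continuity theorem.

The comparison with the coupling method in Section \ref{sec:coupling} is direct. The usual proof of the Lindeberg--Feller theorem, which is the third of H\'ajek's four steps, already expands a product and appeals to a continuity theorem. Our proof keeps only that much analysis. The auxiliary sample, the mean square comparison, and the transfer of the limit are all replaced by the exact identity \eqref{eq:factor}.

The other methods remain useful for other purposes. H\'ajek's argument identifies a necessary and sufficient condition of Lindeberg type, and Stein's method bounds the error in the distribution function. Proposition \ref{prop:main} involves neither, and we have not pursued them.

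\appendix
\section{Supplementary Materials}

\subsection{Proof of Proposition \ref{prop:factor}}\label{app:factor}

Let $Q(x)=\prod_{j=1}^J(x+u_j)$. By the product rule, each differentiation deletes one factor, and any given $J-m$ factors can be deleted in $(J-m)!$ orders. Thus $Q^{(J-m)}(x)$ is $(J-m)!$ times the sum of all $\binom Jm$ products of $m$ factors, and
\[
\E\prod_{j:Z_j=1}(x+u_j)=\frac{m!}{J!}\,Q^{(J-m)}(x).
\]
If a real polynomial has all its roots in an interval, then so does its derivative. Indeed, if the degree is $d$ and there are $r$ distinct roots, the derivative has $d-r$ roots at those points, counting multiplicity, and Rolle's theorem supplies the other $r-1$ between them. The monic polynomial displayed above therefore has $m$ real roots $-v_1,\ldots,-v_m$, each at most $\max_j|u_j|$ in absolute value. This proves \eqref{eq:factor}.

Comparing the coefficients of $x^{m-1}$ and $x^{m-2}$ in \eqref{eq:factor} gives
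\[
\sum_k v_k=p_1\sum_j u_j,\qquad \sum_{k\ne l}v_kv_l=p_2\sum_{j\ne l}u_ju_l,
\]
where the second equation reads $0=0$ if $m=1$. Subtracting the second equation from the square of the first gives \eqref{eq:sums}. \qed

\subsection{Proof of Proposition \ref{prop:clt}}\label{app:clt}

Fix $t$ and let $u_j=e^{ta_j}-1$, so that $\max_j|u_j|\to0$. Since $\sum_ja_j=0$, $\sum_ja_j^2=1$, and $\sum_j|a_j|^3\le\max_j|a_j|\to0$, Taylor's formula gives
\[
\sum_j u_j=\sum_j\Bigl\{ta_j+\frac{t^2a_j^2}{2}+O(|ta_j|^3)\Bigr\}\to\frac{t^2}2,\qquad
\sum_j u_j^2=\sum_j\bigl\{t^2a_j^2+O(|ta_j|^3)\bigr\}\to t^2 .
\]
Because $p_1\to p$ and $p_2\to p^2$, Proposition \ref{prop:factor} yields $\max_k|v_k|\to0$, $\sum_kv_k\to pt^2/2$, and $\sum_kv_k^2\to p^2t^2$. As $e^{tW}=\prod_{j:Z_j=1}(1+u_j)$, setting $x=1$ in \eqref{eq:factor} gives, for large $J$,
\begin{equation}\label{eq:log}
\log\E\,e^{tW}=\sum_k\log(1+v_k)=\sum_kv_k-\frac12\sum_kv_k^2+O\Bigl(\max_k|v_k|\sum_kv_k^2\Bigr).
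\end{equation}
The right side tends to $(p-p^2)t^2/2$. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

By Assumption \ref{a3}, every unit is either a complier or has $D_{ji}^{(1)}=D_{ji}^{(0)}$. So there are $n\mu_D$ compliers, and this number is positive by Assumption \ref{a2}. By Assumption \ref{a4}, assignment changes the outcome by $Y_{ji}^{(1)}-Y_{ji}^{(0)}$ for a complier and by zero for any other unit. Hence $\mu_Y=\tau\mu_D$, as in \citet{air}. Under $H_0$,
\begin{equation}\label{eq:mean}
\E\,T(\tau_0)=\frac1J\sum_j\bigl(A_j^{(1)}-A_j^{(0)}\bigr)=\frac nJ(\mu_Y-\tau_0\mu_D)=0 .
\end{equation}
Now $T(\tau_0)=\sum_jZ_jB_j-\sum_jA_j^{(0)}/(J-m)$ and $sW=\sum_jZ_jB_j-m\overline B$. These differ by a constant and both have mean zero, so $T(\tau_0)=sW$. Also,
\begin{equation}\label{eq:var}
\Var\,W=p_1\sum_ja_j^2+p_2\sum_{j\ne l}a_ja_l=p_1-p_2,
\end{equation}
which tends to $p-p^2>0$. Condition \eqref{eq:growth} says that $\max_j|a_j|\to0$, so $W\to N(0,p-p^2)$ by Proposition \ref{prop:clt} and the continuity theorem. Therefore
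\[
\frac{T(\tau_0)}{\sqrt{\Var\,T(\tau_0)}}=\frac{W}{\sqrt{p_1-p_2}}\to N(0,1)
\]
in distribution. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:bound}]
The formula for $\sigma^2$ is \eqref{eq:var}. Replacing each $(Z_j,a_j)$ by $(1-Z_j,-a_j)$ leaves $W$ unchanged, so we may assume $m\le J/2$. Then $p_2\le p_1\le2\sigma^2$. Also $p_1^2-p_2=\sigma^2/J\le\sigma^2\delta^2$, since $1=\sum_ja_j^2\le J\delta^2$.

Suppose $\delta|t|\le1/2$ and put $\eta=\delta|t|^3$, so that $\delta^2t^4\le\eta\le t^2$. With absolute implied constants, the expansions in Section \ref{app:clt} give $\sum_ju_j=t^2/2+O(\eta)$ and $\sum_ju_j^2=t^2+O(\eta)$. By \eqref{eq:sums},
\[
\sum_kv_k=p_1t^2/2+O(\sigma^2\eta),\qquad \sum_kv_k^2=p_2t^2+O(\sigma^2\eta)=O(\sigma^2t^2).
\]
Moreover, $\max_k|v_k|\le e^{\delta|t|}-1\le\min(2\delta|t|,2/3)$. So \eqref{eq:log} holds with an absolute constant, and its right side is $\sigma^2t^2/2+O(\sigma^2\eta)$. For the last claim, replace $t$ by $t/\sigma$. For each fixed $t$ the bound eventually applies and equals $C|t|^3\delta/\sigma\to0$, so the continuity theorem finishes the proof.
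\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
As in \eqref{eq:mean}, $\E\,T_Y=n\mu_Y/J$ and $\E\,T_D=n\mu_D/J$, and their ratio is $\tau$. Under the additional conditions, some constant $K$ bounds the absolute values of all potential cluster totals of outcomes and receipts. The calculation in Section \ref{app:main} shows that a difference in means has variance $(p_1-p_2)\sum_j(B_j-\overline B)^2$, with $B_j$ formed from its own potential totals. Hence $T_Y$ and $T_D$ each have variance at most
\[
(p_1-p_2)JK^2\Bigl(\frac1m+\frac1{J-m}\Bigr)^2\le2K^2\Bigl(\frac1m+\frac1{J-m}\Bigr)\to0 .
\]
By Chebyshev's inequality, $T_Y-\E\,T_Y$ and $T_D-\E\,T_D$ tend to zero in probability. The claim follows because $|\E\,T_Y|\le2K$ and $\E\,T_D\ge\mu_D$ is bounded away from zero.
\end{proof}

\end{document}
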